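# A fourth moment theorem for determinantal processes: how much data it takes to see directionality

Claude

*Autonomous unpublished manuscript*

**Significance.** Determinantal point processes have been proposed as models in which the important directions of a data set are revealed by repulsion between its points. Such a model is useful only if its samples can be told apart from independent ones. We show that one integral of the kernel governs when this is possible. We then find the translation-invariant kernel that needs the fewest points, on the exponential scale, to reveal a direction in high dimension.

**Abstract.** We prove that the squared Hellinger distance between a determinantal point process (DPP) and the Poisson process of the same intensity is comparable to $\min(1,\kappa)$, where $\kappa$ is the integrated fourth power of the normalized kernel. The constants are universal, and the kernel is only assumed to be Hermitian. An infinite DPP is absolutely continuous with respect to this Poisson process if $\kappa<\infty$, and singular otherwise.

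This determines the sample complexity of directionality for translation-invariant kernels on $\mathbb R^d$. There is an explicit constant $\beta_*=1.4181\ldots$ such that, for every such kernel and every window, $o(\beta_*^d)$ points are indistinguishable from Poisson noise. For every $\beta>\beta_*$, a spectral estimator recovers a spike from $\beta^d$ points when the kernel is the Fourier transform of an ellipsoid.

---

Repulsion is a form of structure that independent sampling cannot produce, and DPPs are among its most tractable models in statistics and machine learning [1, 2]. Ghosh and Rigollet [3] proposed to use it for dimension reduction. Their Gaussian determinantal process (GDP) has constant intensity, and a *scattering matrix* $\Sigma$ encodes the directions in which its points repel at the longest range. They estimate $\Sigma$ from $n$ points with an error bound $d^2(c\sqrt{\log n})^{d+1}/\sqrt n$. They name the dependence on $d$, and the use of other kernels, as subjects for further work.

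In this paper we ask a question that links these two subjects. *Among all translation-invariant determinantal models, which one displays its directionality with the fewest points, and how many does it need?* An answer requires a lower bound valid for all kernels, windows and estimators at once.

Several works show that particular features of a DPP become Poissonian in high dimension. Torquato, Scardicchio and Zachary [4] study the correlation and nearest-neighbor functions of the Fermi-sphere process. Baccelli and O'Reilly [5] compare a DPP with its Palm version through the integral of $|K|^2$, a bound that is trivial for projection kernels. Stein's method gives Poisson approximations for thinned or superposed DPPs [6], and for stabilizing functionals of DPPs with rapidly decaying kernels [7]. Baraud [8] bounds the Hellinger distance between two DPPs through their eigenvalues and eigenfunctions. We know of no earlier two-sided estimate for the distance between a general DPP and a Poisson process. We prove such an estimate and use it to answer the question. All proofs are in the Supporting Information (SI).

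## Distance from independence

A DPP with kernel $K$ has correlation functions $\det[K(x_i,x_j)]$. Throughout, $K$ is Hermitian and locally trace class, with spectrum in $[0,1]$; see [9]. Let $P$ be the law of the process in a window $W$, and let $\Pi$ be the law of the Poisson process on $W$ with intensity $K(x,x)$. Define

$$
\kappa=\iint_{W\times W}\frac{|K(x,y)|^4}{K(x,x)K(y,y)}\,dx\,dy,\qquad H^2=1-\int\sqrt{dP\,d\Pi}.
$$

Our main result (Theorem 1 in SI) is that, for universal constants $c,C>0$,

$$
c\min(1,\kappa)\le H^2\le C\min(1,\kappa). \tag{1}
$$

For small $\kappa$ the chi-square divergence equals $\kappa/2+O(\kappa^{3/2})$. For large $\kappa$ the likelihood ratio test has total error at most $e^{-c\kappa}$. The relative entropy is comparable to $\kappa$, however large $\kappa$ is, if the repulsion is weak or the spectrum stays away from 1.

The fourth power is easy to explain. The pair correlation falls short of its independent value by $|K|^2$, and $\kappa$ is the squared norm of this deficit. The difficulty is to show that higher correlations reveal no more. Their contribution at order $k$ is a sum of about $(k!)^2$ integrals divided by $k!$, so termwise estimates diverge. We write the sum as a moment of a quartic operator on fermionic Fock space. We then bound that operator by iterating an anticommutator argument of Bell [10] and Christiansen [11].

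For infinite windows we obtain a dichotomy in the spirit of Kakutani's theorem (Theorem 4 in SI):

$$
P\ll\Pi\ \text{ if }\kappa<\infty,\qquad P\perp\Pi\ \text{ if }\kappa=\infty .
$$

## Stationary models

Consider a kernel $K(x-y)$ on $\mathbb R^d$. After a dilation we may assume $K(0)=1$, so the expected number of points is $n=|W|$. The GDP has $K(z)=\exp(-z^\top\Sigma^{-1}z/2)$ with $\det(2\pi\Sigma)=1$. This gives $\kappa\le n2^{-d}$, so by (1) it needs at least of order $2^d$ points.

Other kernels do exponentially better, up to a limit. Let $s_*=0.2058\ldots$ be the unique root in $(0,1/4)$ of the first equation below, and define $\beta_*$ by the second:

$$
s_*e^{2-4s_*}=2(1-s_*)\sqrt{1-4s_*},\qquad
\beta_*=e\sqrt{\frac{s_*(1-s_*)(1-2s_*)}{2(1-4s_*)}}=1.4181\ldots \tag{2}
$$

For every dimension, every translation-invariant kernel and every window (Theorem 5 in SI),

$$
d_{\rm TV}(P,\Pi)\le C\,(n/\beta_*^d)^{1-2s_*}. \tag{3}
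$$

The base $\beta_*$ is attained. Let $r_d$ be the radius of the ball of unit volume. For $\det(2\pi\Sigma)=1$, define the *Fermi model* with scattering matrix $\Sigma$ by

$$
K_\Sigma(z)=\int_{\{2\pi\,\xi^\top\Sigma\xi\,\le\, r_d^2\}}e^{2\pi i\langle\xi,z\rangle}\,d\xi .
$$

This is a linear image of the Fermi-sphere process [4], which is known to be the most repulsive stationary DPP by criteria based on the pair correlation [12].

## The spiked model

We use the spiked scattering matrices of [3],

$$
2\pi\Sigma=(1+\lambda)^{-1/(d-1)}(I_d-uu^\top)+(1+\lambda)uu^\top,\qquad\|u\|=1. \tag{4}
$$

Observe the points $X_i$ of the Fermi model in a ball $W$ of volume $\beta^d$, where $\beta>\beta_*$. Put $r=e\sqrt{s_*(1-s_*)}\,r_d$ and $h(x,y)=(x-y)(x-y)^\top\mathbf 1\{\|x-y\|\le r\}$, and define

$$
\hat\Theta=-\sum_{i\ne j}h(X_i,X_j)+2\sum_i\int_Wh(X_i,y)\,dy-\iint_{W^2}h .
$$

This uses the same pair function as the estimator of [3]. The middle term removes the first-order fluctuations, and points near the boundary are kept.

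### Detection

For fixed $\lambda>0$, the gap between the two largest eigenvalues of $\hat\Theta$ distinguishes (4) from the isotropic model, with errors tending to zero as $d\to\infty$ (Theorem 6 in SI). In contrast, (3) shows that with $o(\beta_*^d)$ points, no two translation-invariant kernels of the same intensity can be distinguished.

### Estimation

The leading eigenvector of $\hat\Theta$ recovers $u$ with exponentially small error (Theorem 6 in SI). Conversely, take any family of translation-invariant kernels of unit intensity indexed by $u$, and draw $u$ uniformly from the sphere. By (3), every unit vector $\hat u$ computed from the data satisfies

$$
\mathbb E\langle\hat u,u\rangle^2\le 1/d+C(n/\beta_*^d)^{1-2s_*},
$$

where $1/d$ is the value for a random guess.

## Conclusion

The fourth moment of the kernel measures how far a DPP is from independence. It follows that an exponential sample size is unavoidable for stationary determinantal models of directionality, and that $\beta_*$ is the best base for translation-invariant kernels.

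Two problems remain. Our universal constants are far from optimal, so the bounds are not meant for numerical use at moderate $d$. It is also natural to ask whether the relative entropy is comparable to $\kappa$ whenever every linear statistic retains a fixed fraction of its Poisson variance. We prove this when that fraction is close to 1, and when the spectrum of $K$ stays away from 1.

---

# Supporting Information

## 1. The fourth moment theorem

In Sections 1–4, $dx$ may be any nonatomic Radon measure. Discard the set where $K(x,x)=0$ and put $\nu(dx)=K(x,x)\,dx$ on $W$. Integrals are taken against $\nu$ unless stated otherwise. There are unit vectors $\phi_x$ in a separable Hilbert space, with inner product linear in the second argument, such that

$$
\Gamma(x,y):=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}=\langle\phi_x,\phi_y\rangle .
$$

The correlation functions with respect to $\nu$ are $\det[\Gamma(x_i,x_j)]$. The operator $S=\int\phi_x\phi_x^*$ has the same norm as $K$ on $L^2(W)$, so $\|S\|\le1$. The kernel $G=|\Gamma|^2$ is positive semidefinite, and

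$$
\int G(x,y)\,\nu(dy)=\langle\phi_x,S\phi_x\rangle\le1,\qquad \iint G^2=\kappa. \tag{S1}
$$

Its operator norm $\gamma$ on $L^2(\nu)$ therefore satisfies $\gamma\le\min(1,\sqrt\kappa)$.

Let $D_{1/2}=-2\log(1-H^2)$, $D_1=\mathrm{KL}(P\|\Pi)$ and $D_2=\log(1+\chi^2(P\|\Pi))$. Then $2H^2\le D_{1/2}\le D_1\le D_2$ and $H^2\le d_{\rm TV}\le\sqrt2H$.

**Theorem 1.** *There are universal constants $c,C,\gamma_0>0$ with the following properties.*

*(i) For every DPP, $D_{1/2}\ge c\kappa$.*

*(ii) If $\gamma\le\gamma_0$, then $D_2\le C\kappa$. If $\kappa\le\gamma_0^2$, then $\kappa/2\le\chi^2\le\kappa/2+C\kappa^{3/2}$.*

*(iii) If $\|S\|\le1-\delta$, then $D_1\le C_\delta\kappa$, where $C_\delta$ depends only on $\delta>0$.*

Since $\gamma\le\sqrt\kappa$ and $H^2\le1$, parts (i) and (ii) imply (1) for every DPP.

Some hypothesis is needed in (ii) and (iii). On the unit sphere of $\mathbb R^m$, with the uniform measure of mass $m$, the projection kernel $\langle x,y\rangle$ has $\kappa=3m/(m+2)<3$. The process has exactly $m$ points, so $D_{1/2}\to\infty$ as $m\to\infty$.

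Rényi divergences converge along increasing $\sigma$-fields [13], and $\gamma$ and $\|S\|$ can only decrease under restriction. By exhausting $W$, it suffices to prove the theorem when $n=\nu(W)<\infty$. We write $\nabla_yF(X)=F(X\cup\{y\})-F(X)$.

## 2. Control of the chi-square divergence

### 2.1 Chaos expansion

Janossy densities are bounded by correlation functions, which are at most 1 by Hadamard's inequality. Hence $f=dP/d\Pi$ exists and is bounded. The Fock space isometry for Poisson functionals [14, Ch. 18] states that

$$
\mathbb E_\Pi f^2=\sum_{k\ge0}\frac1{k!}\int\big(\mathbb E_\Pi\nabla_{x_1}\cdots\nabla_{x_k}f\big)^2 .
$$

By the Mecke formula, $\mathbb E_\Pi f(X\cup\{x_1,\dots,x_k\})=\det[\Gamma(x_i,x_j)]$ almost everywhere. Inclusion–exclusion turns the iterated difference into

$$
\Delta_k(x_1,\dots,x_k)=\det\big[\Gamma(x_i,x_j)\mathbf 1\{i\ne j\}\big].
$$

Since $\Delta_1=0$ and $\Delta_2=-G$,

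$$
\chi^2=\sum_{k\ge2}\chi_k,\qquad\chi_k=\frac1{k!}\int\Delta_k^2,\qquad\chi_2=\frac\kappa2. \tag{S2}
$$

### 2.2 Control of quartic operators

Let $c_1,\dots,c_m$ be the annihilation operators on the fermionic Fock space over $\mathbb C^m$, with vacuum $\Omega$. A product of creation and annihilation operators is put in *normal order* by moving the creation operators to the left and multiplying by the sign of the permutation.

We use Wick's theorem in the following form. A product of normally ordered monomials is a signed sum over partial matchings of factors from different monomials. Each matched pair is replaced by its vacuum expectation, and the unmatched factors are put in normal order. The only nonzero pair expectations are $\langle\Omega,c_ic_i^*\Omega\rangle=1$.

A *quartic* with tensor $M$ is an operator $V=\sum M_{ijkl}\,c_i^\#c_j^\#c_k^\#c_l^\#$. Each of the four slots has a fixed type, creation or annihilation, and the creation slots come first. A *flattening* of $M$ is the matrix obtained by splitting its slots into two nonempty groups. Let $\|M\|$ be the Euclidean norm of $M$, and let $\varepsilon(M)\le\|M\|$ be the largest operator norm of a flattening.

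**Lemma 2.** *If $\xi,\zeta$ are unit vectors with at most $N\ge1$ particles, then*

$$
|\langle\xi,V\zeta\rangle|\le18\big(\sqrt N\,\|M\|+N\varepsilon(M)\big).
$$

For number-preserving $V$, a bound of order $N\|M\|$ is proved in [11] using the anticommutator step below. We need the finer bound to treat large $\kappa$.

*Proof.* Fix $m$ and $N$. Let $A$ be the smallest constant that can replace 18 for all quartics. It is finite because the dimension is finite. Write $\varepsilon=\varepsilon(M)$.

Passing to the adjoint if necessary, we may assume that the last slot is an annihilation slot. Then $V=\sum_lT_lc_l$, where each $T_l$ is cubic and normally ordered. Since $\sum_l\|c_l\zeta\|^2\le N$,

$$
|\langle\xi,V\zeta\rangle|^2\le N\sum_l\|T_l^*\xi\|^2\le N\Big\langle\xi,\sum_l(T_lT_l^*+T_l^*T_l)\,\xi\Big\rangle .
$$

Expand both products by Wick's theorem. The two terms with no matched pair cancel, because exchanging two cubic monomials is an odd permutation. After summing over $l$, three kinds of terms remain.

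*Three matched pairs.* There are at most 12 such terms. Each is a scalar of modulus at most $\|M\|^2$.

*Two matched pairs.* There are at most 36 such terms, each of the form $\sum Q_{pq}c_p^\#c_q^\#$. The matrix $Q$ is a product of flattenings of $M$ and $\bar M$, so its trace norm is at most $\|M\|^2$. Since $\|\sum_pv_pc_p^\#\|=\|v\|$, the singular value decomposition of $Q$ bounds the operator by $\|M\|^2$.

*One matched pair.* There are at most 18 such terms. Each is a quartic whose tensor is, up to sign and order of slots,

$$
M'_{abpq}=\sum_{i,l}M^{(1)}_{abil}M^{(2)}_{pqil},
$$

where $M^{(1)}$ and $M^{(2)}$ are slot permutations of $M$ and $\bar M$. Reading this as a matrix product gives $\|M'\|\le\varepsilon\|M\|$. Moreover, each flattening of $M'$ is a composition of flattenings of $M^{(1)}$ and $M^{(2)}$, tensored with identities. Up to symmetry, the three cases are

$$
(a,b)\to(i,l)\to(p,q),\qquad a\to(b,i,l)\to(b,p,q),\qquad(b,q)\to(a,i,l,q)\to(a,p).
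$$

Hence $\varepsilon(M')\le\varepsilon^2$.

Applying the definition of $A$ to these last terms gives

$$
|\langle\xi,V\zeta\rangle|^2\le N\Big(48\|M\|^2+18A\big(\sqrt N\varepsilon\|M\|+N\varepsilon^2\big)\Big)\le\max(48,18A)\big(\sqrt N\|M\|+N\varepsilon\big)^2 .
$$

Thus $A^2\le\max(48,18A)$, and so $A\le18$. ∎

### 2.3 Control of each chaos

**Lemma 3.** *With $C_1=576e$ and $\varepsilon=\min(\sqrt\gamma,\sqrt\kappa)$, we have $\chi_k\le\big[C_1(\sqrt{\kappa/k}+\varepsilon)\big]^k$.*

*Proof.* Fix an orthonormal basis and let $M=\int\bar\phi_x\otimes\phi_x\otimes\bar\phi_x\otimes\phi_x$. Then $\|M\|^2=\kappa$.

A flattening of $M$ has the form $\int p_xq_x^\top$. Its squared norm is at most the product of the norms of the Gram kernels $\langle p_x,p_y\rangle$ and $\langle q_x,q_y\rangle$ on $L^2(\nu)$. For a group of one slot, the Gram kernel is $\Gamma$ or $\bar\Gamma$, of norm at most 1. For two or three slots, its modulus is at most $G$, so its norm is at most $\gamma$. Hence $\varepsilon(M)\le\varepsilon$.

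Projecting the $\phi_x$ onto finitely many coordinates increases neither $\|M\|$ nor $\varepsilon(M)$. The rest of the proof does not use $\|\phi_x\|=1$. By dominated convergence, we may therefore assume that the dimension is finite.

Take four families of fermionic modes $a_i^\sigma,b_i^\sigma$, with $\sigma=1,2$, and set

$$
\psi^\sigma_x=\sum_i\overline{\phi_x(i)}\,(a_i^\sigma-b_i^{\sigma*}),\qquad\tilde\psi^\sigma_x=\sum_i\phi_x(i)\,(a_i^{\sigma*}+b_i^\sigma).
$$

The only nonzero vacuum expectations of pairs are $\langle\psi_x^\sigma\tilde\psi_y^\sigma\rangle=\Gamma(x,y)=-\langle\tilde\psi_y^\sigma\psi_x^\sigma\rangle$. Let $U_x$ be the normally ordered version of $\psi^1_x\tilde\psi^1_x\psi^2_x\tilde\psi^2_x$. By Wick's theorem,

$$
\langle\Omega,U_{x_1}\cdots U_{x_k}\Omega\rangle=\Delta_k(x_1,\dots,x_k)^2 .
$$

Indeed, each $\sigma$ contributes one determinant, and normal ordering removes its diagonal. Thus $k!\,\chi_k=\langle\Omega,U^k\Omega\rangle$ with $U=\int U_x$.

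The operator $U$ is a sum of 16 quartics. Each has tensor $M$, up to sign, order of slots and padding by zeros. Each changes the particle number by at most 4, so a sequence of $k$ steps from $\Omega$ back to $\Omega$ never has more than $2k$ particles. Lemma 2 gives

$$
k!\,\chi_k\le\big[288\big(\sqrt{2k\kappa}+2k\varepsilon\big)\big]^k .
$$

We conclude using $k!\ge(k/e)^k$. ∎

### 2.4 Proof of Theorem 1(ii)

Take $\gamma_0=(4C_1)^{-2}$ and $y=4C_1^2\kappa$. By Lemma 3, $\chi_k\le(y/k)^{k/2}+(2C_1\varepsilon)^k$.

The first term is at most $y^j/j!$ if $k=2j$, and at most $y^j/j!+y^{j+1}/(j+1)!$ if $k=2j+1$. Since $2C_1\varepsilon\le\min(1/2,\sqrt y)$, the second terms sum over $k\ge2$ to at most $2y$. Therefore

$$
1+\chi^2\le1+5(e^y-1)\le e^{5y},
$$

which is the first claim. The second follows from (S2) and $\chi_k\le(2C_1\sqrt\kappa)^k$. ∎

## 3. Interpolation by thinning

### 3.1 Conditional kernels

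We follow the conditional kernel as the points are revealed in random order. A related martingale of conditional kernels, indexed by regions, is studied in [15].

Let $P_t$ and $\Pi_t$ be the laws obtained by keeping each point independently with probability $t$. Fix $\theta\ge1$ and consider $t\le1$ with $t\|S\|\le1-1/\theta$. Put

$$
v_x=(I-tS)^{-1/2}\phi_x,\qquad S_t=\int v_xv_x^*=S(I-tS)^{-1}\le\theta I .
$$

The standard formula for the Janossy densities of a DPP [1] reads

$$
f_t(X):=\frac{dP_t}{d\Pi_t}(X)=e^{tn}\det(I-tS)\,\det[\langle v_x,v_y\rangle]_{x,y\in X}.
$$

The set $\{f_t>0\}$ does not depend on $t$ and is closed under removing points. On this set, let $\pi_X$ be the orthogonal projection onto the span of $\{v_y:y\in X\}$. Define

$$
L(x,y)=\langle v_x,(I-\pi_X)v_y\rangle,\qquad\ell(x)=L(x,x)=\frac{f_t(X\cup\{x\})}{f_t(X)} .
$$

With the convention $0/0=0$,

$$
\ell\le\theta,\qquad\int|L(x,y)|^2\nu(dy)\le\theta\,\ell(x),\qquad\nabla_y\ell(x)=-\frac{|L(x,y)|^2}{\ell(y)}. \tag{S3}
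$$

Differentiating the two determinants gives

$$
\partial_t\log f_t=n-\operatorname{tr}S_t+\operatorname{tr}(\pi_XS_t)=\int(1-\ell). \tag{S4}
$$

Finally, if $F_t$ and $\partial_tF_t$ are bounded, differentiating the Poisson series gives

$$
\frac d{dt}\mathbb E_{\Pi_t}F_t=\mathbb E_{\Pi_t}\Big[\partial_tF_t+\int\nabla_yF_t\,\nu(dy)\Big]. \tag{S5}
$$

### 3.2 Proof of Theorem 1(i)

Assume $\kappa>0$, and take $0<t\le1/80$ and $\theta=2$. In this subsection, $\mathbb E$ is expectation under the probability measure proportional to $\sqrt{f_t}\,d\Pi_t$. Applying (S4) and (S5) to $\sqrt{f_t}$ gives

$$
\frac d{dt}D_{1/2}(P_t\|\Pi_t)=\eta(t):=\mathbb E\int\big(1-\sqrt\ell\big)^2 .
$$

We will show that $\eta(t)\ge t\kappa/192$. Thinning cannot increase $D_{1/2}$, so integrating over $t$ then proves (i).

*Integration by parts.* The Mecke formula gives

$$
\mathbb E\sum_{y\in X}F(y,X\setminus\{y\})=t\,\mathbb E\int F(y,X)\sqrt{\ell(y)}\,\nu(dy). \tag{S6}
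$$

For bounded real $g$, put $Z_g=\sum_{y\in X}g(y)-t\int g\sqrt\ell$. Then (S6) yields

$$
\mathbb E[FZ_g]=t\,\mathbb E\int g(y)\sqrt{\ell(y)}\,\nabla_yF\,\nu(dy). \tag{S7}
$$

By (S3), the function

$$
w(x,y):=-\sqrt{\ell(y)}\,\nabla_y\sqrt{\ell(x)}=\sqrt{\ell(x)\ell(y)}-\sqrt{\ell(x)\ell(y)-|L(x,y)|^2}
$$

satisfies $|L|^2/4\le w\le|L|^2/\sqrt{\ell(x)\ell(y)}$. The upper bound, Cauchy–Schwarz and (S3) give

$$
\iint g(x)g(y)w(x,y)\le\iint \frac{g(x)^2|L(x,y)|^2}{\ell(x)}\le2\int g^2 .
$$

Taking $F=Z_g$ in (S7), we obtain

$$
\mathbb EZ_g^2=t\,\mathbb E\int g^2\sqrt\ell+t^2\,\mathbb E\iint g(x)g(y)w(x,y)\le3t\int g^2 .
$$

Now take $F=1-\sqrt{\ell(x)}$ and $g=G(x,\cdot)$ in (S7), and integrate over $x$. The lower bound on $w$ and Cauchy–Schwarz give

$$
\frac t4\,\mathbb E\iint G|L|^2\le\sqrt{3t\kappa\,\eta(t)}. \tag{S8}
$$

*Conditioning removes little of the fourth moment.* Let $\varrho=\iint G(y,x)\Gamma(y,x)\,\phi_y\phi_x^*$. The pointwise product $G\Gamma$ is a positive semidefinite kernel of norm at most $\gamma$. Hence $0\le\varrho\le I$, and $\operatorname{tr}\varrho=\kappa$. The operator $\varrho_t=(I-tS)^{-1/2}\varrho\,(I-tS)^{-1/2}$ then satisfies $\|\varrho_t\|\le2$ and $\kappa\le\operatorname{tr}\varrho_t\le2\kappa$. Since $|L|^2\ge2\operatorname{Re}(\bar\Gamma L)-G$,

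$$
\iint G|L|^2\ge2\operatorname{tr}\big(\varrho_t(I-\pi_X)\big)-\kappa\ge\kappa-2\operatorname{tr}(\varrho_t\pi_X). \tag{S9}
$$

Expanding in the basis dual to $(v_y)_{y\in X}$ gives

$$
\pi_X=\sum_{y\in X}\frac{(I-\pi_{X\setminus\{y\}})v_yv_y^*}{\|(I-\pi_{X\setminus\{y\}})v_y\|^2}.
$$

By (S6), therefore,

$$
\mathbb E\operatorname{tr}(\varrho_t\pi_X)=t\,\mathbb E\int\frac{\langle v_y,\varrho_t(I-\pi_X)v_y\rangle}{\sqrt{\ell(y)}}\,\nu(dy).
$$

The integral over $\{\ell\ge1/4\}$ equals $\operatorname{tr}(\varrho_t(I-\pi_X)Y)$ for an operator $0\le Y\le2S_t\le4I$. Its modulus is thus at most $8\kappa$. The integrand has modulus at most $\|\varrho_t\|\|v_y\|\le3$ everywhere, and $\nu\{\ell<1/4\}\le4\int(1-\sqrt\ell)^2$. Hence

$$
\mathbb E\operatorname{tr}(\varrho_t\pi_X)\le t\big(8\kappa+12\eta(t)\big).
$$

If $\eta(t)>\kappa$, there is nothing to prove. Otherwise the right side is at most $\kappa/4$, so (S9) gives $\mathbb E\iint G|L|^2\ge\kappa/2$. Then (S8) gives $\eta(t)\ge t\kappa/192$. ∎

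### 3.3 Proof of Theorem 1(iii)

Take $\theta=1/\delta$ and $t\in[0,1]$, and let $\sigma(t)=\mathbb E_{P_t}\int(\ell-1)^2$. By (S4) and (S5),

$$
\frac d{dt}\mathbb E_{P_t}F_t=\mathbb E_{P_t}\Big[\partial_tF_t+\int\ell(y)\nabla_yF_t\,\nu(dy)\Big].
$$

Also, (S3) and (S4) give $\partial_t\ell(x)=\int|L(x,y)|^2\nu(dy)$. Consequently,

$$
\frac d{dt}D_1(P_t\|\Pi_t)=\mathbb E_{P_t}\int(\ell\log\ell-\ell+1)\le\sigma(t),\qquad\sigma'(t)=\mathbb E_{P_t}\iint\frac{|L(x,y)|^4}{\ell(y)} .
$$

The kernel $L$ is the Gram kernel of the images of the $\phi_x$ under an operator of norm at most $\sqrt\theta$. Applying this operator, or its conjugate, to each slot of the tensor $M$ of Lemma 3 shows that $\iint|L|^4\le\theta^4\kappa$. The region $\ell(y)\ge1/2$ therefore contributes at most $2\theta^4\kappa$ to $\sigma'$.

If $\ell(y)<1/2$, the integral over $x$ is at most $\theta^2/2$, by (S3) and $|L|^2\le\ell(x)\ell(y)$. The expected measure of such $y$ is at most $4\sigma$. So $\sigma'\le2\theta^4\kappa+2\theta^2\sigma$, with $\sigma(0)=0$. Grönwall's lemma gives $D_1\le\theta^2e^{2\theta^2}\kappa$. ∎

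## 4. Absolute continuity

**Theorem 4.** *Let $\nu(W)$ be finite or infinite. If $\kappa<\infty$ then $P\ll\Pi$. If $\kappa=\infty$ then $P\perp\Pi$.*

*Proof.* If $\kappa=\infty$, Theorem 1(i) gives $H^2=1$.

If $\kappa<\infty$, choose a bounded set $B$ and $p\in(0,1)$ such that $\nu'=p\,\nu|_B+\nu|_{B^c}$ satisfies $\iint G^2\,d\nu'd\nu'\le\gamma_0^2$. Keep each point in $B$ with probability $p$, and call the resulting laws $P'$ and $\Pi'$. Then $P'$ is determinantal with kernel $\Gamma$ relative to $\nu'$, so $P'\ll\Pi'$ by Theorem 1(ii).

Since $\nu(B)<\infty$, we have $\Pi'\ll\Pi$. Finally, $P'(E)\ge\mathbb E_P[p^{|X\cap B|}\mathbf 1_E]$ for every event $E$, so $P\ll P'$. ∎

## 5. Translation-invariant kernels

A translation-invariant kernel of unit intensity is the Fourier transform of a function $\varphi$ with $0\le\varphi\le1$ and $\int\varphi=1$ [1].

**Theorem 5.** *For every such kernel and every Borel window of volume $n$, we have $\kappa\le(n/\beta_*^d)^{2-4s_*}$. In particular, (3) holds.*

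*Proof.* Let $A_p=(p^{1/p}/p'^{\,1/p'})^{1/2}$, where $p'$ is the conjugate exponent. The sharp Young and Hausdorff–Young inequalities [16, 17] state that

$$
\iint f_1(x)f_2(y)f_3(x-y)\le\prod_{i=1}^3A_{p_i}^d\|f_i\|_{p_i}\quad\text{if }\sum_i\frac1{p_i}=2,
\qquad\|\hat\varphi\|_{p'}\le A_p^d\|\varphi\|_p\quad\text{if }1\le p\le2 .
$$

Let $s=s_*$. Apply the first inequality to $f_1=f_2=\mathbf 1_W$ and $f_3=|K|^4$, with $1/p_1=1/p_2=1-2s$ and $1/p_3=4s$. Then $\|f_3\|_{p_3}=\|K\|_{1/s}^4$. Apply the second with $1/p=1-s$, noting that $\|\varphi\|_p\le1$. We obtain $\kappa\le n^{2-4s}e^{dF}$, where

$$
F=2s\log\frac s2-(1-2s)\log(1-2s)+\frac{1-4s}2\log(1-4s)-2(1-s)\log(1-s).
$$

Substituting (2) gives

$$
F+(2-4s)\log\beta_*=\log\frac{se^{2-4s}}{2(1-s)\sqrt{1-4s}}=0 .
$$

This proves the bound on $\kappa$, and (3) follows from (1). ∎

**Remark.** Some stationary DPPs, such as the Ginibre process, have a continuous kernel of which only the modulus is translation invariant. These also need exponentially many points. At unit intensity, $G=G(x-y)$ satisfies $\|G\|_1\le1$ and $\|\hat G\|_1=G(0)=1$. For $f=G/\|G\|_2$, the entropies of $|f|^2$ and $|\hat f|^2$ sum to at least $d\log(e/2)$ [16]. By Jensen's inequality they sum to at most $2\log(\|f\|_1\|\hat f\|_1)$. Hence $\kappa\le n\|G\|_2^2\le n(2/e)^{d/2}$. We do not claim that this base is sharp.

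## 6. Estimation error in the Fermi model

Let $\mathcal V=\iint_{W^2}\|h\|_{\rm F}^2$, and let $\hat u$ be a leading eigenvector of $\hat\Theta$.

**Theorem 6.** *Fix $\beta>\beta_*$ and $\lambda>0$. Observe the Fermi model with scattering matrix (4) in a ball of volume $\beta^d$. There is $c>0$ such that, for all large $d$ and all $u$,*

$$
\kappa\ge e^{cd},\qquad\mathbb E\sin^2\measuredangle(\hat u,u)\le e^{-cd}.
$$

*The test that rejects isotropy when the two largest eigenvalues of $\hat\Theta$ differ by more than $d\sqrt{\mathcal V}$ has both errors $O(d^{-2})$.*

We compare the fluctuations of $\hat\Theta$ with the spectral gap of its mean.

### 6.1 Control of the variance

Let $I_k$ denote the $k$-fold compensated Poisson integral, viewed as a function of the configuration. Then $\hat\Theta=-I_2(h)$. Inclusion–exclusion, as in Section 2.1, gives $\mathbb E_PI_k(q)=\int q\,\Delta_k$ for bounded $q$. In particular, $\mathbb E\hat\Theta=\iint hG$.

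**Lemma 7.** *For every DPP with $n<\infty$ and every bounded, real, symmetric $q$, we have $\operatorname{Var}_PI_2(q)\le18\|q\|_2^2$.*

*Proof.* Write $q_{12}=q(x_1,x_2)$, and similarly for $\Gamma$. The product formula for Poisson integrals [18] reads

$$
I_2(q)^2=I_4(q_{12}q_{34})+4I_3(q_{12}q_{13})+4I_2\Big(\int q_{13}q_{23}\,\nu(dx_3)\Big)+2I_2(q^2)+4I_1\Big(\int q_{12}^2\,\nu(dx_2)\Big)+2\|q\|_2^2 .
$$

It holds $P$-almost surely, since $P\ll\Pi$. Take expectations under $P$. The $I_1$ term vanishes. Both $I_2$ terms are nonpositive, because $G$ is positive semidefinite and pointwise nonnegative.

The determinant $\Delta_4$ has nine terms. The permutation $(12)(34)$ contributes $(\mathbb E_PI_2(q))^2$. Up to relabeling, each of the other eight integrands has the modulus of one of

$$
(q_{12}\Gamma_{13}\Gamma_{24})(q_{34}\Gamma_{13}\Gamma_{24}),\qquad(q_{12}\Gamma_{23}\Gamma_{34})(q_{34}\Gamma_{41}\Gamma_{12}),\qquad(q_{12}\Gamma_{13}\Gamma_{24})(q_{34}\Gamma_{32}\Gamma_{41}).
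$$

The two integrands from $\Delta_3$ are bounded by $|(q_{12}\Gamma_{13})(q_{13}\Gamma_{12})|$. By (S1), every bracket has $L^2$ norm at most $\|q\|_2$. Cauchy–Schwarz bounds the variance by $(8+4\cdot2+2)\|q\|_2^2$. ∎

Summing over entries gives $\mathbb E\|\hat\Theta-\mathbb E\hat\Theta\|_{\rm F}^2\le18\mathcal V$.

### 6.2 Control of the spectral gap

Write $s=s_*$ and $\omega=e\sqrt{s(1-s)}$, so that $r=\omega r_d$. Put $a=(1+\lambda)^{1/(d-1)}$ and $b=a-(1+\lambda)^{-1}\ge\lambda/(1+\lambda)$. For $z=x-y$ and $z_u=\langle z,u\rangle$, we have $G(x,y)=g(a\|z\|^2-bz_u^2)$, where

$$
g(\tau)=\Big[(d/2)!\,(2/t)^{d/2}J_{d/2}(t)\Big]^2=\prod_{m\ge1}\Big(1-\frac{t^2}{j_m^2}\Big)^2,\qquad t=2\pi r_d\sqrt\tau .
$$

We use three classical facts about the Bessel function and its positive zeros $j_m$ [19]. First, $j_1>d/2$. Second, $\sum_m j_m^{-2}=1/(2d+4)$. Third, locally uniformly for $x\in(0,1)$,

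$$
J_\mu(\mu x)^{1/\mu}\to\frac{xe^{\sqrt{1-x^2}}}{1+\sqrt{1-x^2}}\qquad(\mu\to\infty).
$$

Stirling's formula gives $2\pi r_d^2/d\to1/e$. At $\tau=ar^2$ we thus have $2t/d\to2\sqrt{s(1-s)}<1$. For large $d$, the function $g$ is therefore positive and decreasing on $[0,ar^2]$, and on this interval

$$
-\frac{g'}g\ge\frac{4\pi^2r_d^2}{d+2}\ge2 .
$$

With $g_0=g(ar^2)$, the third fact gives

$$
g_0^{1/d}\to\frac{e^{-2s}}{1-s}. \tag{S10}
$$

By symmetry, $\mathbb E\hat\Theta=m_0I_d+m_1uu^\top$ for some scalars $m_0,m_1$, and $m_1=0$ in the isotropic model. Take a unit vector $v\perp u$ and symmetrize under the reflection that exchanges $u$ and $v$. With all integrals over $\{(x,y)\in W^2:\|z\|\le r\}$,

$$
\begin{aligned}
m_1&=\frac12\iint(z_u^2-z_v^2)\big[g(a\|z\|^2-bz_u^2)-g(a\|z\|^2-bz_v^2)\big]\\
&\ge b\,g_0\iint(z_u^2-z_v^2)^2=\frac{4b\,g_0\,\mathcal V}{d(d+2)} .
\end{aligned} \tag{S11}
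$$

### 6.3 Proof of Theorem 6

The window has radius $R=\beta r_d$. For $\|z\|\le r$, the set $W\cap(W+z)$ contains a cone of height $R-r/2$ over a $(d-1)$-dimensional ball of radius $\sqrt{R^2-r^2/4}$. Therefore

$$
\mathcal V=\int_{\|z\|\le r}\|z\|^4\,|W\cap(W+z)|\,dz\ge e^{-o(d)}\Big(\omega\sqrt{\beta^2-\omega^2/4}\Big)^d .
$$

By (2), $\beta_*^2-\omega^2/4=\omega^2/(4(1-4s))$. Combining this with (S10) and $\beta>\beta_*$ gives

$$
\liminf_{d\to\infty}\,(g_0^2\mathcal V)^{1/d}>\frac{\omega^2}{2\sqrt{1-4s}}\cdot\frac{e^{-4s}}{(1-s)^2}=\frac{se^{2-4s}}{2(1-s)\sqrt{1-4s}}=1 .
$$

Hence $\kappa\ge g_0^2\mathcal V/r^4$ grows exponentially in $d$. By (S11), so does $m_1^2/\mathcal V$.

The Davis–Kahan theorem [20] gives $|\sin\measuredangle(\hat u,u)|\le2\|\hat\Theta-\mathbb E\hat\Theta\|_{\rm F}/m_1$. Thus $\mathbb E\sin^2\measuredangle(\hat u,u)\le72\mathcal V/m_1^2\le e^{-cd}$.

Finally, by Weyl's inequality, the gap between the two largest eigenvalues of $\hat\Theta$ differs from $m_1$ by at most $2\|\hat\Theta-\mathbb E\hat\Theta\|_{\rm F}$. Lemma 7 and Chebyshev's inequality then bound both errors of the test by $O(d^{-2})$. ∎
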